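# Breakdown of the model selected by the S-nonnegative garrote and its iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-nonnegative garrote turns a robust initial estimator into a sparse robust estimator, so its output can serve as its own initial estimator. We ask how many outliers are needed to change the selected model after $k$ such passes. For $p$ covariates, $n$ observations and a regularization parameter $\lambda_n$ in the usual oracle range, the answer is of exact order $\min(k^{1/p},n\lambda_n)$. This holds for every robust, root-$n$ consistent and regression equivariant initial estimator. Thus a bounded number of outliers defeats any fixed number of passes, and removing the effect of $m$ outliers takes of the order of $m^p$ passes in the worst case. For the fully iterated method we obtain the breakdown point with its exact asymptotic constant. One pass followed by thresholding of the shrinkage factors is almost as resistant.

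**Key words and Phrases:** breakdown point, hyperplane arrangement, leverage points, multi-step estimation, nonnegative garrote, S-estimation, variable selection.

## 1 Introduction

The nonnegative garrote (Breiman, 1995) selects variables by multiplying an initial estimate by penalized nonnegative factors. The S-nonnegative garrote (Gijbels and Vrinssen, 2015) uses a robust initial estimate and measures the fit by a robust scale. Gijbels et al. (2017) showed that it inherits a high breakdown point from its initial estimator, and that the influence function of an excluded coefficient is zero. Breakdown and oracle results are also available for the adaptive MM-Lasso (Smucler and Yohai, 2017), the adaptive elastic net S-estimator (Kepplinger, 2023) and the adaptive $\tau$-Lasso (Mozafari-Majd and Koivunen, 2023). These breakdown points concern boundedness of the coefficients, and do not say whether the selected model is right.

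Less is known about the selected model. Chen et al. (2013) showed that convex procedures fail to recover it from corrupted data. Werner (2021) defined a breakdown point for the event that all relevant variables are lost. The work closest to ours is Section 2.1 of Kepplinger (2023). He observed that a leverage point can make a penalized S-estimator select an irrelevant variable with a very small coefficient. He argued, with numerical evidence, that reweighting the penalty by this coefficient then removes the variable.

The garrote is such a reweighting (Zou, 2006), and it can be repeated. Repeated reweighting is familiar from Zou and Li (2008), Bühlmann and Meier (2008) and Candès et al. (2008). Its statistical theory suggests that few repetitions are needed: two for folded concave penalties with a good start (Fan et al., 2014), and a logarithmic number for Huber regression with heavy-tailed errors (Pan et al., 2021). Those results do not allow arbitrary leverage points.

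We determine how much resistance is gained by repeating the S-nonnegative garrote. Below a sharp threshold on the number $m$ of outliers, repetition always removes the irrelevant variables, but the worst case requires of the order of $m^p$ passes. We know of no earlier matching bounds of this kind for a reweighted robust estimator.

Section 2 describes the procedure and the assumptions. Section 3 treats consistency under contamination, and Section 4 the breakdown of the selected model. Section 5 contains the proofs.

## 2 Iterated S-nonnegative garrote procedure

Let $\mathbf P_n$ consist of independent observations $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, from the model
$$Y=\mathbf X^{\mathrm T}\beta+\varepsilon ,$$
where $p$ and $\beta\in\mathbb R^p$ are fixed. Put $\mathcal S=\{j:\beta_j\ne0\}$, $\mathcal N=\{j:\beta_j=0\}$ and $q=|\mathcal N|$. Both sets are assumed nonempty, and we label the covariates so that $1\in\mathcal S$ and $p\in\mathcal N$.

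We add a list $\mathbf O$ of $m$ outliers $(\mathbf X_i,Y_i)$, $i=n+1,\dots,n+m$. These are arbitrary points of $\mathbb R^{p+1}$ and may depend on $\mathbf P_n$. In particular, no column of the design is protected. With $r_i(\theta)=Y_i-\mathbf X_i^{\mathrm T}\theta$, the M-scale is
$$\widehat\sigma(\theta)=\inf\Big\{s>0:\ \sum_{i=1}^{n+m}\rho\big(r_i(\theta)/s\big)\le(n+m)b\Big\}.$$

Let $\widehat\beta^{(0)}=T(\mathbf P_n\cup\mathbf O)$ be the initial estimate. *Pass* $k\ge1$ computes
$$c^{(k)}\in\operatorname*{argmin}_{c_1,\dots,c_p\ge0}\Big\{\widehat\sigma\big(c_1\widehat\beta^{(k-1)}_1,\dots,c_p\widehat\beta^{(k-1)}_p\big)+\lambda_n\sum_{j=1}^pc_j\Big\},\qquad \widehat\beta^{(k)}_j=c_j^{(k)}\widehat\beta_j^{(k-1)}.\tag{1}$$
A global minimizer exists because $\widehat\sigma$ is nonnegative and lower semicontinuous. Pass 1 is the estimator defined by (3) and (4) in Gijbels et al. (2017). A pass is a complete minimization, as opposed to one step of their numerical algorithm.

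The selected sets $\widehat{\mathcal S}_k=\{j:\widehat\beta_j^{(k)}\neq0\}$ decrease with $k$, and we write $\widehat{\mathcal S}_\infty$ for their intersection.

**Assumption 2.1.**

1. $\mathbf X$ is independent of $\varepsilon$, and $E(\mathbf X\mathbf X^{\mathrm T})$ is finite and positive definite.
2. $\varepsilon$ has an even density, nonincreasing on $(0,\infty)$ and strictly decreasing on some interval $(0,u_0)$.
3. $\rho$ is even and twice continuously differentiable, with $\rho(0)=0$, $\psi=\rho'>0$ on $(0,d)$, and $\rho=a$ on $[d,\infty)$. Moreover $0<b<a$.
4. $\lambda_n\to0$ and $n\lambda_n\to\infty$.

Tukey's biweight satisfies item 3. Let $\sigma$ be the unique solution of $E\rho(\varepsilon/\sigma)=b$, and define
$$\mu=E\{\psi(\varepsilon/\sigma)\,\varepsilon/\sigma\}>0,\qquad M_n=\frac{\mu}{a\sigma}\,n\lambda_n .$$
Integration by parts shows that $E\psi'(\varepsilon/\sigma)>0$.

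**Assumption 2.2.**

1. $T$ is measurable and regression equivariant on samples whose design has rank $p$: adding $\mathbf X_i^{\mathrm T}v$ to every $Y_i$ adds $v$ to $T$.
2. If $m_n=o(n)$, then $\sup_{|\mathbf O|\le m_n}\|T(\mathbf P_n\cup\mathbf O)-\beta\|\to0$ in probability.
3. $T(\mathbf P_n)-\beta=O_P(n^{-1/2})$.

The S-estimator (Rousseeuw and Yohai, 1984) and the MM-estimator (Yohai, 1987), with losses as in Assumption 2.1.3, satisfy these conditions; see Section 5.1. Norms are Euclidean, and a lower bound on the probability of a possibly nonmeasurable event refers to inner probability.

## 3 Consistency under contamination

The first theorem bounds the effect of arbitrary outliers on every pass.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *There is a constant $K$ such that, uniformly over $k\geq1$, lists $\mathbf O$ with $m\le2M_n$, and choices of minimizers in (1),*
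$$\|\widehat\beta^{(k)}-\beta\|\le K\sqrt{m/n}+O_P(n^{-1/2}+\lambda_n),$$
$$\max_{j\in\mathcal S}|c_j^{(k)}-1|=o_P(1),\qquad \sum_{j\in\mathcal N}c_j^{(k)}\le\frac m{M_n}+o_P(1).$$
2. *For each $\eta\in(0,1)$ there is a constant $J$ such that the following holds with probability tending to one. For all $\mathbf O$ with $0\le m\le(1-\eta)M_n$ and all choices of minimizers,*
$$\widehat{\mathcal S}_k=\mathcal S\qquad\text{whenever }k>Jm^p .$$

On clean data one pass therefore selects the right model. It is also root-$n$ consistent if $\sqrt n\lambda_n=O(1)$. This includes the range $n\lambda_n\to\infty$, $\sqrt n\lambda_n\to0$ in which the least squares garrote has the oracle property (Zou, 2006).

For $m\le(1-\eta)M_n$, item 1 makes the irrelevant coefficients decay geometrically. Item 2 says that they become exactly zero, after a number of passes that does not depend on the position of the outliers.

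Item 1 also has a practical consequence. Fix $0<\eta<t<1$, perform one pass, and select $\{j:c_j^{(1)}>t\}$. With probability tending to one this set equals $\mathcal S$ for every list of at most $(t-\eta)M_n$ outliers.

## 4 Breakdown point of the selected model

For $k\in\{1,2,\dots,\infty\}$ let
$$m_k^*=\min\big\{|\mathbf O|:\ \widehat{\mathcal S}_k\ne\mathcal S\text{ for some choice of minimizers in (1)}\big\}.$$
Then $m_k^*/(n+m_k^*)$ is the analogue, for the selected model, of the addition breakdown point of Donoho and Huber (1983). Our main result is the following.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *$m_\infty^*/M_n\to1$ in probability.*
2. *Suppose also that $\sqrt n\lambda_n=O(1)$. For every $\eta>0$ there are constants $0<A_1<A_2<\infty$ such that, for all large $n$, with probability at least $1-\eta$,*
$$A_1\min\big(k^{1/p},\,n\lambda_n\big)\le m_k^*\le A_2\min\big(k^{1/p},\,n\lambda_n\big)\qquad\text{for all }k\ge1 .$$

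The lower bounds come from Theorem 3.1. The upper bounds come from the next theorem, which does not exploit ties in (1).

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold and let $\eta\in(0,1)$. There are random integers $N_n=O_P(1+n\lambda_n^2)$ such that the following statements hold with probability tending to one.*

1. *For every integer $L\ge p$ with $m=(q+1)(2^{q+1}L+pN_n)\le2M_n$, there are $m$ outliers such that, for every choice of minimizers,*
$$\widehat{\mathcal S}_k=\{1,\dots,p\}\qquad\text{for all }k\le\binom Lp .$$
2. *There are $\lfloor(1+\eta)M_n\rfloor$ identical outliers such that $p\in\widehat{\mathcal S}_\infty$ for every choice of minimizers.*

Under the conditions of Theorem 4.1.2 we have $m_k^*=O_P(1)$ for each fixed $k$. The model selected by the S-nonnegative garrote thus has a breakdown point of order $1/n$, although the excluded coefficients have zero influence function. No choice of initial estimator within Assumption 2.2 changes this.

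Iteration helps slowly. The order of $m^*_\infty$ is reached only when $k$ is of order $(n\lambda_n)^p$. The limiting breakdown point is asymptotic to $\mu\lambda_n/(a\sigma)$. For normal errors and the biweight with $d=1.547$ and $b/a=0.5$, this is about $0.39\,\lambda_n/\sigma$. The thresholding rule of Section 3 attains any fixed fraction of this value in one pass.

The following example shows the mechanism for one pass. Let $T$ be the S-estimator. Suppose that the S-estimate $\widetilde\beta$ of $\mathbf P_n\cup\{(\mathbf 0,0)\}$ is unique and that $\widetilde\beta_j\widetilde\beta_l\neq0$ for two distinct $j,l\in\mathcal N$. Add to $\mathbf P_n$ one point with
$$y=d\sigma/4,\qquad x_j=W/\widetilde\beta_j,\qquad x_l=(y-W)/\widetilde\beta_l,$$
and with all other covariates zero. Its residual at $\widetilde\beta$ vanishes, so $T=\widetilde\beta$. At fits near $\beta$ with support $\mathcal S$ its residual is $y$, and $\partial\widehat\sigma/\partial c_j\to-\infty$ as $W\to\infty$. Such a fit cannot be optimal for large $W$.

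For many passes, we place the outliers so that they are fitted near $L$ hyperplanes in parameter space. The passes then descend through the $\binom Lp$ intersection points and cannot skip any.

These are worst-case statements. The construction uses extreme leverage, and the wrongly retained coefficients are very small. We do not determine the best constants in Theorem 4.1.2, and we do not treat data-driven $\lambda_n$ or growing $p$.

## 5 Proofs of the theorems

We write $\lambda=\lambda_n$ and
$$F_n(\theta,s)=\sum_{i\le n}\rho\big(r_i(\theta)/s\big),\qquad G(\theta,s)=\sum_{i>n}\rho\big(r_i(\theta)/s\big),\qquad\Phi=F_n+G .$$
These functions are nonincreasing in $s$, and $0\le G\le ma$. Also $\Phi(\theta,\widehat\sigma(\theta))=(n+m)b$ whenever $\widehat\sigma(\theta)>0$.

Gradients are taken in $\theta$. The letter $K$ denotes constants that depend only on the model, $\rho$ and $b$. The unit vectors are $e_j$, and $\mathbf 1=e_1+\dots+e_p$.

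### 5.1 Proof of Theorem 3.1

We begin with two lemmas, which are used again in Section 5.2.

**Lemma 5.1.** *There are $\kappa>0$, numbers $\tau_n\to0$ with $\tau_n\geq n^{-1/2}$, random variables $1\le Z_n=O_P(1)$ and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$, on which the design of $\mathbf P_n$ has rank $p$ and the following statements hold. The $o(\cdot)$ terms are uniform on $\mathcal E_n$.*

*(a) On $U_n=\{(\theta,s):\|\theta-\beta\|\le\tau_n,\ |s-\sigma|\le\tau_n\}$, the eigenvalues of $\nabla^2F_n$ lie in $[4\kappa n,Kn]$, and*
$$-\partial_sF_n=(1+o(1))\,n\mu/\sigma,\qquad\|\nabla F_n(\beta,s)\|\le Z_n\sqrt n .$$

*(b) If $m\le2M_n$, then $(\theta,\widehat\sigma(\theta))\in U_n$ for every $\theta$ such that $\widehat\sigma(\theta)\le\widehat\sigma(\beta)+2p\lambda$ or $\|\theta-\beta\|\le n^{-1/2}$.*

*(c) If $m\le2M_n$, then $\|\widehat\beta^{(0)}-\beta\|\le\tau_n$. Moreover $\|T(\mathbf P_n)-\beta\|\le Z_n/\sqrt n$ and $D_n:=Z_n^2+n\lambda^2=o(M_n)$.*

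*Proof.* Let $F=E(F_n)/n$. At $(\beta,\sigma)$ we have $\nabla F=0$ and $\partial_sF=-\mu/\sigma$, and $\nabla^2F=\sigma^{-2}E\psi'(\varepsilon/\sigma)E(\mathbf X\mathbf X^{\mathrm T})$ is positive definite. The uniform law of large numbers on a compact neighbourhood of $(\beta,\sigma)$ gives the first two claims in (a), for any $\tau_n\to0$.

By symmetry of $\varepsilon$, both $\nabla F_n(\beta,s)$ and its derivative in $s$ are sums of independent centred vectors, with second moments bounded for $s\in[\sigma/2,2\sigma]$. Bound the supremum over this interval by the norm at $\sigma$ plus the integrated norm of the derivative. Its expectation is $O(\sqrt n)$, which completes (a).

For (b), note that $\rho(u)=\int_0^d\psi(z)I(|u|>z)\,dz$ and that complements of slabs form a Vapnik–Chervonenkis class. Hence $F_n/n\to F$ uniformly on $\mathbb R^p\times(0,\infty)$, almost surely. Since $M_n=o(n)$, also $\Phi/(n+m)\to F$, uniformly in $\mathbf O$.

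By Assumption 2.1.2, $F(\beta+tv,s)$ is nondecreasing in $t\ge0$. Together with the positive Hessian, this gives $\inf_{\|\theta-\beta\|\ge\tau}F(\theta,\sigma)>b$ for every $\tau>0$. As $|\partial_sF|\le K/s$, this remains true with $\sigma+\tau'$ in place of $\sigma$, for some $\tau'>0$. Further, for $0<\tau<\sigma$ and all $\theta$,
$$F(\theta,\sigma-\tau)\ge F(\beta,\sigma-\tau)>b>F(\beta,\sigma+\tau).$$
Uniformly in $\mathbf O$ we therefore have
$$\inf_\theta\widehat\sigma(\theta)\ge\sigma-o_P(1),\qquad \sup_{\|\theta-\beta\|\le n^{-1/2}}\widehat\sigma(\theta)\le\sigma+o_P(1),$$
and $\inf_{\|\theta-\beta\|\ge\tau}\widehat\sigma(\theta)\ge\sigma+\tau'$ with probability tending to one. This proves (b) for each fixed $\tau$, and so for $\tau_n\to0$ slowly enough.

Part (c) follows from Assumptions 2.2 and 2.1.4 after enlarging $\tau_n$ and $Z_n$. □

Parts (a) and (b) do not use Assumption 2.2, and (b) holds with any $o(n)$ bound on $m$. Thus (b) gives Assumption 2.2.2 for the S-estimator, which minimizes $\widehat\sigma$. Its equation $\nabla F_n=0$ on clean data and (a) give Assumption 2.2.3. For equivariance, break ties lexicographically, and use least squares if the set of minimizers is empty or unbounded. The MM-estimator is handled by the same argument with its second loss function.

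Call $\theta$ *feasible in pass $k$* if each $\theta_j$ is a nonnegative multiple of $\widehat\beta_j^{(k-1)}$. For such $\theta$ put $C_k(\theta)=\sum_{j\in\mathcal N}\theta_j/\widehat\beta^{(k-1)}_j\geq0$, with $0/0=0$.

From now on we work on $\mathcal E_n$, with $n$ large and $m\le2M_n$. In particular, all scales in $U_n$ lie in $[\sigma/2,2\sigma]$.

**Lemma 5.2.** *Let $k\ge1$, $\theta=\widehat\beta^{(k)}$ and $s=\widehat\sigma(\theta)$. Then $(\theta,s)\in U_n$. If $\theta'$ is feasible in pass $k$, $\|\theta'-\beta\|\le n^{-1/2}$ and $s'=\widehat\sigma(\theta')$, then*
$$s+\lambda C_k(\theta)\le s'+\lambda C_k(\theta')+K\lambda\|\theta-\theta'\|\tag{2}$$
*and*
$$G(\theta,s)-G(\theta',s')+\chi aM_n\{C_k(\theta)-C_k(\theta')\}+\kappa n\|\theta-\beta\|^2\le K_0D_n,\tag{3}$$
*where $K_0$ is a constant and $\chi=1+o(1)$ uniformly.*

*Proof.* If $\|\widehat\beta^{(k-1)}-\beta\|\le\tau_n$, then $\beta$ is feasible with factors at most 2. Hence $s\le\widehat\sigma(\beta)+2p\lambda$, and the first claim follows by induction from Lemma 5.1.

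Inequality (2) expresses the optimality of $\theta$, because $|\widehat\beta_j^{(k-1)}|\ge|\beta_j|/2$ for $j\in\mathcal S$.

Since $\Phi(\theta,s)=\Phi(\theta',s')$, the mean value theorem and Lemma 5.1(a) give
$$\chi\frac{n\mu}\sigma(s'-s)=F_n(\theta',s)-F_n(\theta',s')=F_n(\theta',s)-F_n(\theta,s)+G(\theta',s')-G(\theta,s).$$
With $\Delta=\sqrt n\|\theta-\beta\|$, Taylor expansion at $\beta$ yields
$$F_n(\theta',s)-F_n(\theta,s)\le Z_n+K+Z_n\Delta-2\kappa\Delta^2 .$$
Multiply (2) by $\chi n\mu/\sigma=\chi aM_n/\lambda$ and insert these two relations. The left side of (3) is then at most
$$K(Z_n+\sqrt n\lambda)(1+\Delta)-\kappa\Delta^2\le K_0D_n.\qquad\square$$

*Proof of Theorem 3.1.* Taking $\theta'=\beta$ in (3) gives
$$\chi aM_n\sum_{j\in\mathcal N}c_j^{(k)}+\kappa n\|\widehat\beta^{(k)}-\beta\|^2\le ma+K_0D_n.\tag{4}$$
Since all iterates lie within $\tau_n$ of $\beta$, item 1 follows, and $\mathcal S\subseteq\widehat{\mathcal S}_k$ for all $k$.

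Now let $m\le(1-\eta)M_n$ and $\vartheta=1-\eta/2$. By (4), for large $n$,
$$0\le c^{(k)}_j\le\vartheta\qquad(j\in\mathcal N,\ k\ge1).\tag{5}$$

At $(\widehat\beta^{(k)},\widehat\sigma(\widehat\beta^{(k)}))$ we have $\partial_s\Phi\le\partial_sF_n\le-n\mu/(2\sigma)$. By the implicit function theorem, $\widehat\sigma$ is differentiable at $\widehat\beta^{(k)}$ with gradient $-\nabla\Phi/\partial_s\Phi$. The first-order conditions for the positive factors in (1) imply that, for every $v$ supported on $\widehat{\mathcal S}_k$,
$$M_n\Big|\sum_{j\in\widehat{\mathcal S}_k}\frac{v_j}{\widehat\beta_j^{(k-1)}}\Big|\le K|v^{\mathrm T}\nabla\Phi|\le K\|v\|\sqrt{n(m+D_n)}+K|v^{\mathrm T}\nabla G|.\tag{6}$$
The last step uses Lemma 5.1(a) and (4).

Suppose that $m=0$ and $j\in\widehat{\mathcal S}_1\cap\mathcal N$. Taking $k=1$ and $v=\widehat\beta^{(0)}_je_j$ in (6) gives $M_n\le KD_n$, which is false for large $n$. This settles the case $m=0$.

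For $m\ge1$ define
$$I_k=\{i>n:\ |r_i(\widehat\beta^{(k)})|\le2d\sigma\}.$$
Suppose that $1\le l<k$, $I_l=I_k$ and $\widehat{\mathcal S}_l=\widehat{\mathcal S}_k\ne\mathcal S$. Apply (6) with $v=\widehat\beta^{(l)}-\widehat\beta^{(k)}$.

Only outliers in $I_k$ contribute to $\nabla G$. Each of them also belongs to $I_l$, so it satisfies $|\mathbf X_i^{\mathrm T}v|\le4d\sigma$, whatever its leverage. Hence $|v^{\mathrm T}\nabla G|\le Km$. Also $\|v\|\le K\sqrt{(m+D_n)/n}$ by (4).

In the sum in (6), the indices in $\mathcal S$ contribute $o(1)$. By (5), each remaining index contributes at least $\vartheta^{-(k-1-l)}-\vartheta>0$. Therefore
$$\vartheta^{-(k-1-l)}-\vartheta\le Km/M_n+o(1),$$
so that $k-l<J_0$ for a constant $J_0$ depending on $\eta$. Each value of the pair $(\widehat{\mathcal S}_k,I_k)$ with $\widehat{\mathcal S}_k\ne\mathcal S$ thus occurs at most $\lceil J_0\rceil$ times.

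The nested sets $\widehat{\mathcal S}_k$ take at most $q$ values other than $\mathcal S$. The set $I_k$ is determined by which of $2m$ fixed closed half-spaces contain $\widehat\beta^{(k)}$. Choose one point for each membership pattern, and enlarge the half-spaces slightly so that these points keep their patterns and avoid the boundaries. The number of patterns is then at most the number of regions cut out by $2m$ hyperplanes in $\mathbb R^p$, which is at most
$$\sum_{i=0}^p\binom{2m}i\le(2m+1)^p\le(3m)^p.$$
So $\widehat{\mathcal S}_k\neq\mathcal S$ for at most $\lceil J_0\rceil q3^pm^p$ values of $k\ge 1$. These values form an initial segment, which proves item 2. □

### 5.2 Proof of Theorem 4.2

The outliers that we add may change the initial estimate in an unknown way. We must ensure that its irrelevant coordinates remain usable. The next lemma will express that an equivariant estimator cannot locate the origin exactly.

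For a sample $\mathbf P$, let $\mathbf P[t]$ be the sample with responses $Y_i-t\mathbf X_i^{\mathrm T}\mathbf 1$. Its residual functions are $\theta\mapsto r_i(\theta+t\mathbf 1)$, and $T(\mathbf P[t])=T(\mathbf P)-t\mathbf 1$ when the design has rank $p$. The parameter $\delta$ runs through $1/2,1/3,\dots$.

**Lemma 5.3.** *Fix $n$. For integers $R\geq1$, let $\mathcal A(R,\delta)$ be measurable sets of samples of size $n$. Suppose that, for every $\mathbf P$, at most $q$ of the samples $\mathbf P[g\delta]$, $g=1,\dots,R$, belong to $\mathcal A(R,\delta)$. Then almost surely there is an $R$ such that $\mathbf P_n\notin\mathcal A(R,\delta)$ for arbitrarily small $\delta$.*

*Proof.* Translation is continuous in $L^1$ and the errors have a density. Hence the law of $\mathbf P_n[t]$ tends to that of $\mathbf P_n$ in total variation as $t\to0$. Taking expectations in the hypothesis gives
$$\limsup_{\delta\to0}P\{\mathbf P_n\in\mathcal A(R,\delta)\}\le q/R.$$
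By Fatou's lemma, the probability that $\mathbf P_n\in\mathcal A(R,\delta)$ for all small $\delta$ is at most $q/R$. The probability that this happens for every $R$ is therefore zero. □

Every affine function of $\theta$ is the residual function of a point, and we specify the outliers in this way. Using extreme leverage to favour one hyperplane is classical (Martin et al., 1989). Our hyperplanes form cyclic arrangements (see Ziegler, 1993). Forcing a long path through widely separated scales is in the spirit of Klee and Minty (1972) and of the Lasso paths of Mairal and Yu (2012).

*Proof of Theorem 4.2.1.* Fix $n$ and integers $L\ge p$ and $N\ge1$. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. For a $p$-subset $B$ of $\{1,\dots,L\}$ put $\pi(B)=\sum_{i\in B}2^i$.

**1. Ordering the subsets by their loss.** Choose $z_L>\dots>z_1>0$, decreasing so fast that
$$\sum_{i=1}^L2\rho(2z_i/\sigma)<a,\qquad \sum_{l<i}2\rho(2z_l/\sigma)<\rho\big(z_i/(2\sigma)\big)\quad(i=1,\dots,L).$$
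For $s\in[\sigma/2,2\sigma]$ define
$$\omega_i(s)=\min_u\Big\{\rho\Big(\frac{u+z_i}s\Big)+\rho\Big(\frac{u-z_i}s\Big)\Big\},\qquad\omega_B(s)=\sum_{i\in B}\omega_i(s).$$
The minimum is attained at some $u_i(s)\in[-z_i,z_i]$, and $\rho(z_i/(2\sigma))\le\omega_i(s)\le2\rho(2z_i/\sigma)$.

If $\pi(B')>\pi(B)$, the largest element of the symmetric difference lies in $B'$. Hence there is $\gamma\in(0,a)$, not depending on $s$, such that
$$\omega_B(s)<a,\qquad\omega_{B'}(s)\ge\omega_B(s)+\gamma\quad\text{if }\pi(B')>\pi(B).\tag{7}$$

**2. The outliers.** Let $\xi$ range over the $2^q$ vectors that are zero on $\mathcal S$ and $\pm1$ on $\mathcal N$, and number them $\iota(\xi)=0,\dots,2^q-1$. For $h\in\mathbb Z$, the *block* $(h,\xi)$ has centre
$$\theta^\circ=\beta+h\delta\mathbf 1+2^{-q}\iota(\xi)\delta e_1$$
and coordinates $w$ defined by $\theta=\theta^\circ+w_p\xi+\sum_{j<p}w_je_j$. Put $t_i=\delta^{2^i}$, $\zeta=\delta^{2^{L+1}}$ and
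$$\ell_i(\theta)=(-t_i)^p+\sum_{j=1}^pw_j(t_i/\zeta)^{p-j},\qquad i=1,\dots,L .$$
The equations $\ell_i(\theta)=0$, $i\in B$, are equivalent to the polynomial identity
$$(-t)^p+\sum_{j=1}^pw_j(t/\zeta)^{p-j}=\prod_{i\in B}(t_i-t).$$
They have a unique solution, with $w_p=\delta^{\pi(B)}$ and $|w_j|\le2^p\zeta$ for $j<p$. In particular, $\theta\mapsto(\ell_i(\theta))_{i\in B}$ is an affine bijection.

The block consists of $L$ *pairs* of outliers. Pair $i$ has residual functions $W\ell_i(\theta)\pm z_i$, and it is *active* at $\theta$ if $|W\ell_i(\theta)|\le2d\sigma+z_L$. An inactive pair contributes $2a$ to $G(\theta,s)$ for every $s\le2\sigma$.

Choose $W=W(\delta)\ge1$ so large that, for every $B$, activity of all pairs in $B$ forces $\theta$ to lie within $\zeta$ of the solution above. One $W$ serves all blocks, since the linear parts do not depend on $h$. Activity of the pairs in $B$ then implies
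$$\theta=\theta^\circ+\delta^{\pi(B)}\xi+O(\zeta),\qquad\text{where }\zeta\le\delta^{\pi(B)+2}.\tag{8}$$

For a set $H$ of $q+1$ integers, let $\mathbf O(H)$ contain all blocks $(h,\xi)$ with $h\in H$. For each $h\in H$ and $j\le p$, add $N$ *anchors* with residual function $\delta^{-1/2}(\theta_j-\beta_j-h\delta)$. The total number of outliers is $(q+1)(2^{q+1}L+pN)$.

Let $H\subseteq\{-R,\dots,R\}$ with $R$ fixed, and let $\delta$ be small. We claim that
$$\text{if }\|\theta-\beta\|\le1,\text{ at most }p\text{ pairs are active, and they lie in one block.}\tag{9}$$
If pair $i$ of a block is active, division of $\ell_i$ by $(t_i/\zeta)^{p-1}$ gives
$$|\theta_1-\theta^\circ_1|=|w_1|=O(\zeta/t_i)=O(\delta^2).$$
First coordinates of distinct centres differ by at least $2^{-q}\delta$, so the block is unique. Within a block, (8) cannot hold for two different sets $B$, because $\pi$ is injective. This proves (9).

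**3. The initial estimate.** Let $\mathcal A(R,\delta)$ be the set of samples $\mathbf P$, with design of rank $p$, such that
$$\min_{j\in\mathcal N}|T_j(\mathbf P\cup\mathbf O(H))|<\delta/2$$
for every $H\subseteq\{-R,\dots,R\}$ with $|H|=q+1$ and $0\in H$.

Suppose that $\mathbf P[g\delta]\in\mathcal A(R,\delta)$ for all $g$ in some $H\subseteq\{1,\dots,R\}$ of size $q+1$. Since $\mathbf O(H)[g\delta]=\mathbf O(H-g)$, equivariance gives
$$T\big(\mathbf P[g\delta]\cup\mathbf O(H-g)\big)=T\big(\mathbf P\cup\mathbf O(H)\big)-g\delta\mathbf 1 .$$
Each of the $q+1$ disjoint intervals $(g\delta-\delta/2,\,g\delta+\delta/2)$, $g\in H$, would then contain one of the $q$ numbers $T_j(\mathbf P\cup\mathbf O(H))$, $j\in\mathcal N$. This is impossible, so Lemma 5.3 applies.

Thus almost surely, for every $L$ and $N$, there is an $R$ with the following property. For arbitrarily small $\delta$, some $H\subseteq\{-R,\dots,R\}$ containing $0$ gives
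$$|\widehat\beta_j^{(0)}|\ge\delta/2\qquad(j\in\mathcal N).\tag{10}$$
Fix such a sample in $\mathcal E_n$. Take $N=N_n=\lceil2p+1+K_0D_n/a\rceil$, and let $\delta\to0$ along these values.

**4. No pass skips an intersection point.** List the $p$-subsets as $B_1,B_2,\dots$ in increasing order of $\pi$. Put $\pi_k=\pi(B_k)$ and $\pi_0=1$. We prove by induction that
$$|\widehat\beta_j^{(k)}|\ge\delta^{\pi_k}/2\qquad\Big(j\in\mathcal N,\ 0\le k\le\binom Lp\Big).\tag{11}$$
For $k=0$ this is (10). All estimates below are uniform in $k$, $H$ and the choice of minimizers.

Assume (11) for $k-1$. Write $\theta=\widehat\beta^{(k)}$ and $s=\widehat\sigma(\theta)$, and let $\xi$ carry the signs of $\widehat\beta^{(k-1)}$ on $\mathcal N$. In the block $(0,\xi)$, define $\theta'$ by
$$W\ell_i(\theta')=u_i(s),\qquad i\in B_k.$$
By (8), $\theta'=\beta+O(\delta)$ and $\theta'$ is feasible in pass $k$. Moreover $C_k(\theta')=O(\delta)$, because $\pi_k\ge\pi_{k-1}+1$.

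Let $s'=\widehat\sigma(\theta')$ and $G_0=2a\{(q+1)2^qL-p\}$. The anchors have residuals $O(\delta^{1/2})$ at $\theta'$, so
$$G(\theta',s')\le G_0+2ap+o(1),\qquad G(\theta',s)\le G_0+\omega_{B_k}(s)+o(1).\tag{12}$$

We first locate $\theta$. By (9), the pairs contribute at least $G_0$ to $G(\theta,s)$. If $|\theta_j-\beta_j|>2d\sigma\delta^{1/2}$ for some $j$, the anchors contribute at least $Na$. Then (3) and (12) give $Na-2ap\le K_0D_n+o(1)$, contrary to the choice of $N$. Hence $\theta=\beta+O(\delta^{1/2})$, and (2) gives
$$s\le s'+o(1).\tag{13}$$

Now suppose that (11) fails for $k$. If fewer than $p$ pairs are active at $\theta$, then $G(\theta,s)\ge G_0+2a$. Otherwise the active pairs form a set $B$ in one block $(h,\xi')$. By (8), the failure of (11) forces $h=0$ and $\pi(B)>\pi_k$, while $G(\theta,s)\ge G_0+\omega_B(s)$. In both cases (7) yields
$$G(\theta,s)\ge G_0+\omega_{B_k}(s)+\gamma .$$
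Since $F_n(\theta,s)-F_n(\theta',s)=o(1)$, it follows from (12) that
$$\Phi(\theta',s)\le\Phi(\theta,s)-\gamma/2=\Phi(\theta',s')-\gamma/2 .$$
On $[\sigma/2,2\sigma]$ we have $0\le-\partial_s\Phi\le K(n+m)$, because $u\psi(u)$ is bounded. Therefore $s-s'\ge\gamma/\{2K(n+m)\}$. This positive bound does not depend on $\delta$, and so contradicts (13).

Thus (11) holds for all sufficiently small $\delta$ in our sequence. As $\mathcal S\subseteq\widehat{\mathcal S}_k$, item 1 is proved. □

*Proof of Theorem 4.2.2.* Let $m=\lfloor(1+\eta)M_n\rfloor$ and $\alpha_h=(h-\frac12)\delta$. Let $\mathbf O_h$ consist of $m$ points with residual function $\delta^{-2}(\alpha_h-\theta_p)$, so that $\mathbf O_h[g\delta]=\mathbf O_{h-g}$. Let $\mathcal A(R,\delta)$ be the set of samples $\mathbf P$, with design of rank $p$, such that
$$T_p(\mathbf P\cup\mathbf O_h)/\alpha_h<1\qquad\text{for all integers }|h|\le R.$$

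Suppose that $\mathbf P[g\delta]$ and $\mathbf P[g'\delta]$ both belong to this set, with $1\le g<g'\le R$. The first, with $h=g'-g$, gives $T_p(\mathbf P\cup\mathbf O_{g'})<\alpha_{g'}$. The second, with $h=0$, gives $T_p(\mathbf P\cup\mathbf O_{g'})>\alpha_{g'}$. This is impossible, so Lemma 5.3 applies.

Almost surely there are therefore an $R$, arbitrarily small $\delta$, and integers $|h|\le R$ such that the outliers $\mathbf O_h$ give $\widehat\beta_p^{(0)}/\alpha_h\ge1$. For such a small $\delta$ we show by induction that
$$\widehat\beta_p^{(k)}/\alpha_h\ge(1+\eta/2)^{-1}\qquad\text{for all }k.$$
If this holds for $k-1$, then $\theta'=\beta+\alpha_he_p$ is feasible in pass $k$, with $C_k(\theta')\le1+\eta/2$ and $G(\theta',\cdot)=0$.

If $|\widehat\beta^{(k)}_p-\alpha_h|>2d\sigma\delta^2$, every outlier has loss $a$ at $\widehat\beta^{(k)}$, and (3) gives
$$ma\le\chi aM_n(1+\eta/2)+K_0D_n.$$
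This is false for large $n$, whatever $\delta$ is. Hence $\widehat\beta_p^{(k)}/\alpha_h\ge1-4d\sigma\delta$, which completes the induction. □

### 5.3 Proof of Theorem 4.1

Fix $\eta\in(0,1)$. For finite $k$ put $L_k=\lceil pk^{1/p}\rceil$, so that $\binom{L_k}p\ge(L_k/p)^p\ge k$. By Theorems 3.1 and 4.2, with probability tending to one and simultaneously for all $k$,
$$\min\big\{(1-\eta)M_n,\ (k/J)^{1/p}\big\}\le m_k^*\le\min\big\{(1+\eta)M_n,\ (q+1)(2^{q+1}L_k+pN_n)\big\}.$$
The restriction $m\le2M_n$ in Theorem 4.2.1 is harmless, since the first term on the right is the smaller one when it fails.

On the same event $(1-\eta)M_n\le m_\infty^*\le(1+\eta)M_n$, which gives item 1. If $\sqrt n\lambda_n=O(1)$, then $N_n=O_P(1)$, and item 2 follows. □
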